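# Which Matrix Equations Have Sign Embeddings? A Solvability Criterion and an Ancilla Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study square systems of rational matrix equations that have free right-hand sides and are nonsingular at some scalar point. A closed form is a finite, dimension-independent formula in block arithmetic and arbitrary holomorphic matrix functions. We prove that if any closed form gives a local branch of the solution, then finitely many nested matrix-sign embeddings give the solution near the scalar point. This happens exactly when an explicit algebra attached to the equation satisfies a polynomial identity. Three-term Sylvester equations, stochastic Lyapunov and Riccati equations, and the Bures–Wasserstein barycenter of three matrices fail this test, so they have no closed form. The same criterion decides the cost of approximation near the scalar point. For equations with Gaussian rational constants, in sufficiently large dimension, an $\varepsilon$-accurate block-encoding with polylogarithmically many queries needs only $O(\log\log(1/\varepsilon))$ ancilla qubits if the criterion holds, and $\Theta(\log(1/\varepsilon))$ if it fails.

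## 1 Introduction

Many standard matrix equations can be solved by splitting the spectrum of a larger matrix. For example, if $A$ and $B$ have spectra in the open right half-plane, the solution of
$$AX+XB=C$$
is half of the upper-right block of $\operatorname{sign}\left[\begin{smallmatrix}A&C\\0&-B\end{smallmatrix}\right]$. Similar identities give Riccati solutions, matrix roots, and the geometric mean of two matrices [2, 3, 4].

Wang and Liu [1] turned these identities into a common design for quantum algorithms. They embed the target in a matrix sign, approximate the sign by shifted inverses, and extract a block-encoding. Later work has developed related projector methods and improved their cost for Sylvester and Riccati equations [6, 7, 8].

Some closely related problems have resisted this treatment. General linear equations with three terms are solved by vectorization or iteration [9]. The Bures–Wasserstein barycenter has an explicit formula for two matrices, but none is known for three [10]. We determine how far sign embeddings extend, and show that no other matrix function extends further.

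### 1.1 Solvability by matrix functions

We consider systems
$$\mathcal E(A,X)=C,\tag{1.1}$$
where $A$ is a tuple of coefficient matrices, $X$ and $C$ are tuples of equal length, and $\mathcal E$ is built from sums, products and inverses. The inputs $A$ and $C$ are independent. We assume that the derivative in $X$ is invertible at some scalar point, called the *base point*. The equations treated in [1] have this form once adjoints are regarded as separate inputs.

A *formula* may use block arithmetic and any holomorphic functions of block matrices, nested finitely many times. The same formula must serve in every dimension.

To (1.1) we attach an explicit algebra $\mathcal A$ of $d\times d$ matrices of noncommutative power series, called its *transfer algebra*. The integer $d$ is independent of the matrix dimension. This algebra plays the role that the Galois group plays for solvability by radicals. The argument has three components:

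1. a *rank obstruction*: any formula for the solution forces $\mathcal A$ to have polynomial growth (Section 4);
2. a *growth alternative*: either $\mathcal A$ grows exponentially, or it is controlled by a single element modulo a nilpotent ideal (Theorem 5.1);
3. a *sign construction*: in the second case, each power of that ideal is removed by one sign embedding (Proposition 6.2).

### 1.2 Main results

Call the equation *tame* if $\mathcal A$ satisfies a polynomial identity, and *wild* otherwise.

1. **Completeness of sign embeddings.** A formula for some local branch of the solution exists if and only if the equation is tame. In that case, at most $d$ sign evaluations give the solution near the base point (Theorem 3.2). Sign formulas also give every generic branch (Corollary 6.3).

2. **A cost dichotomy.** For inputs in a small ball about the base point, tame and wild equations have the costs in Table 1 (Theorem 7.1). The quantum lower bound holds for arbitrary unitary circuits and any normalization. For a three-term equation with margin $\mu$, the ancilla count must also grow linearly in $1/\mu$, provided the dimension is large and the query count is polynomial. For its two-term analogue, logarithmic growth suffices (Theorem 7.2).

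3. **Equations with no closed form.** A test on scalar points shows that the following are wild (Theorem 8.2):
   - linear equations with three or more independent terms;
   - stochastic Lyapunov and Riccati equations;
   - the equation $X^2AX=C$;
   - the Bures–Wasserstein barycenter equations for three matrices.

**Table 1.** The two classes, near the base point. The quantitative lower bounds assume Gaussian rational constants and dimension at least a fixed power of $1/\varepsilon$.

| | Tame | Wild |
|---|---|---|
| Growth of $\mathcal A$ | polynomial | exponential |
| Formula | at most $d$ signs | none |
| Worst $\varepsilon$-rank of the response to a rank-one input change | $O(\log^d(1/\varepsilon))$ | $\varepsilon^{-\Omega(1)}$ |
| Ancillas with $\operatorname{polylog}(1/\varepsilon)$ queries | $O(\log\log(1/\varepsilon))$ | $\Theta(\log(1/\varepsilon))$ |

### 1.3 Relation to prior work

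The embeddings in [1–4, 6–8] are constructed separately for each equation. Somma, Low, Berry and Babbush [5] list extensions to more general matrix equations among their open problems. We know of no earlier characterization of the equations that admit such embeddings.

The closest impossibility result that we know is due to Hillar, Levine and Rhea [11]. They show that certain word equations, including $X^2AX=C$, cannot be solved by radicals in a uniquely divisible group. Like their method, our scalar test examines irreducible factors of a commutative polynomial. Our formulas also allow sums, block matrices and arbitrary holomorphic functions, and our main criterion is both necessary and sufficient.

Ranks of coefficient matrices are classical in the theory of rational series [12] and in noncommutative lower bounds [13]. We use the difference-differential calculus of [14]. Theorem 5.1 is an analogue of the Tits alternative [16]. For $d=1$ it is related to Cohn's theorem that two noncommuting elements of a free algebra generate a free subalgebra [15]. One half of our proof uses the structure theorem of Small, Stafford and Warfield [17]. The reduction of a one-sided polynomial equation to an invariant subspace, used in Lemma 6.1, is standard for structured Markov chains [20].

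Low-rank updates of a matrix function are studied in [21]. Low-rank approximation for generalized Lyapunov equations is studied in [22]. Zhang and Shao [23] prove ancilla–query tradeoffs for linear combinations of many input unitaries. In our lower bounds the number of inputs is fixed, and the cost comes from precision or conditioning. Shen et al. [24] synthesize block-encodings of noncommutative polynomials from finite-state descriptions.

### 1.4 Organization

Section 2 fixes the model. Section 3 defines the transfer algebra and states the criterion, which is proved in Sections 4–6. Section 7 gives the cost bounds, and Section 8 gives examples. Appendix A contains two elementary lemmas.

## 2 Model and notation

### 2.1 Formulas and equations

**Definition 2.1 (Formula).** A *formula* is a finite straight-line program whose values are block matrices. It starts from its input letters and from constant complex matrices. On $n\times n$ inputs, a constant $c$ acts as $c\otimes I_n$. The operations are sums, products, inverses, and evaluations $M\mapsto\varphi(M)$. Here $\varphi$ is holomorphic on a fixed open set, possibly disconnected, which must contain $\operatorname{spec}(M)$.

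The *depth* is the largest number of nested evaluations, with inverses not counted. A *rational formula* has depth zero. A *sign formula* uses only $\varphi=\operatorname{sign}$, which equals $\pm1$ on the open right and left half-planes.

Blocks can be assembled and extracted by multiplying by constants.

**Definition 2.2 (Regular equation).** Let $\mathcal E$ in (1.1) be given by rational formulas. A matrix point $(A,X)$ is *nonsingular* if $\mathcal E$ is defined there and its Fréchet derivative in $X$ is invertible. The equation is *regular* if it has a nonsingular scalar point $(A^0,X^0)$. We fix one as the base point.

**Definition 2.3 (Solving at a point).** A formula $\Phi$ *solves* (1.1) at a nonsingular point of any size if, for every $k$,
$$\Phi(A,\mathcal E(A,X))=X$$
in some neighborhood of the $k$-fold direct sum of that point.

*Remark 2.4 (Adjoints).* Suppose some inputs are Hermitian, the others occur in adjoint pairs, and formulas may take adjoints. The identity $\varphi(M)^*=\bar\varphi(M^*)$, where $\bar\varphi(z)=\overline{\varphi(\bar z)}$, moves all adjoints to the inputs. These structured inputs form a real form of the full input space, so a holomorphic identity on them extends to a complex neighborhood. Our impossibility results therefore also cover this setting.

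### 2.2 Power series

Put $C^0=\mathcal E(A^0,X^0)$ and
$$w=(A-A^0,\;C-C^0),\qquad y=(A-A^0,\;X-X^0).$$
Both are rows of $g$ letters. After a linear change of $y$, the equation becomes
$$w=F(y),\qquad F_j(y)=y_j+\text{terms of degree at least two}.\tag{2.1}$$
Thus formal series in $y$ and formal series in $w$ form the same ring. The *order* of a series is the least length of a word occurring in it, and is the same in both alphabets. We write $f_u$ for the coefficient of a word $u$ in the letters $w$.

A formula defined at a scalar point has a power series expansion there. Its coefficients grow at most exponentially, and it represents the formula on an operator-norm ball whose radius is independent of $n$. The same holds for the local solution of (2.1), by the method of majorants.

Define the left quotients $D_j$ by $f=f(0)+\sum_jy_jD_jf$. A series in $y$ is *rational* if it lies in a finite-dimensional space stable under all $D_j$. These are exactly the entries of rational formulas defined at $0$ [12].

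For a new symbol $\square$, define the derivations
$$\partial_if=\sum_{u,v}f_{uw_iv}\;u\,\square\,v .$$
They give the upper-right block of $f$ on block triangular inputs.

### 2.3 Block-encodings

An $(\alpha,a,\varepsilon)$-block-encoding of $Y$ is a unitary $U$ on $\mathbb C^{2^a}\otimes\mathbb C^n$ with
$$\|Y-\alpha(\langle0|\otimes I)U(|0\rangle\otimes I)\|\le\varepsilon.$$
Input oracles are exact, unit-normalized block-encodings with a fixed number of ancillas, at least two. Controlled and adjoint calls are allowed.

A circuit may use arbitrary input-independent unitary gates, including gates on the system register. It must be correct for every valid choice of oracles. The count $a$ includes all of its ancillas.

The *$\varepsilon$-rank* of a matrix is the least rank of a matrix within distance $\varepsilon$ in operator norm.

## 3 The transfer algebra and the solvability criterion

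Choose a row $\theta$ of $d$ rational series whose span contains $F_1,\dots,F_g$ and is stable under the $D_j$. For polynomial $F$, the suffixes of its monomials suffice. There are constant matrices $M_j\in\mathbb C^{d\times d}$ and $\lambda\in\mathbb C^{d\times g}$ with
$$\theta=\theta(0)+\sum_jy_j\theta M_j,\qquad w=\theta\lambda .\tag{3.1}$$
Let $\Theta$ be the $g\times d$ matrix with rows $\theta M_j$, and put $J=\Theta\lambda$. Then $w=yJ$ and $J(0)=I$. Define
$$\beta=J^{-1}\Theta,\qquad T_j=M_j(I-\lambda\beta).\tag{3.2}$$
Their entries are rational series in $y$. We write $\beta_i$ for the $i$th row of $\beta$.

**Definition 3.1 (Transfer algebra).** The *transfer algebra* $\mathcal A$ is the unital complex algebra generated by $T_1,\dots,T_g$. Let $\mathcal A_\ell$ be the span of products of at most $\ell$ generators. The algebra has *exponential growth* if $\dim\mathcal A_\ell\ge2^{c\ell}$ for some $c>0$ and all large $\ell$.

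**Theorem 3.2 (Solvability criterion).** *For a regular equation (1.1), the following are equivalent.*

1. *Some formula solves the equation at some nonsingular point.*
2. *A sign formula with at most $d$ sign evaluations solves it at the base point.*
3. *$\mathcal A$ satisfies a polynomial identity.*
4. *$\mathcal A$ does not have exponential growth.*

In particular, tameness is independent of the base point and of $\theta$. The proof is completed in Section 6. It uses the following identities.

**Lemma 3.3 (Transfer identities).** *One has*
$$\theta=\theta(0)+w\beta,\qquad y=wJ^{-1},\tag{3.3}$$
$$\partial_i\theta=\square\,\beta_i+\sum_jy_j(\partial_i\theta)T_j,\tag{3.4}$$
$$\beta_k=\beta_k(0)+w\beta T_k.\tag{3.5}$$

*Proof.* Equation (3.3) follows from $w=yJ$ and $\theta=\theta(0)+y\Theta$. Differentiating (3.1) gives
$$\partial_i\theta=(\partial_iy)\Theta+\sum_jy_j(\partial_i\theta)M_j.$$
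Multiply on the right by $I-\lambda\beta$. Since $\Theta(I-\lambda\beta)=0$ and $(\partial_i\theta)\lambda\beta=(\partial_iw)\beta=\square\,\beta_i$, we obtain (3.4).

Now compare the terms of (3.4) in which the word to the left of $\square$ is $w_k$. As $y_j=w_j+\cdots$, this gives $\sum_v\theta_{w_kw_iv}v=\beta_iT_k$. By (3.3), $\beta_k=\sum_v\theta_{w_kv}v$. Hence $\beta_k=\beta_k(0)+\sum_iw_i\beta_iT_k$. ∎

## 4 A rank obstruction for formulas

For a matrix $f$ of series, let $\operatorname{rk}_\ell(f)$ be the least $r$ such that every $\partial_if$ has a representation
$$\partial_if\equiv\sum_{k=1}^rL_k\,\square\,R_k .$$
Here the $L_k$ are columns of series and the $R_k$ are rows. The congruence ignores terms with more than $\ell$ letters on either side of $\square$. For scalar $f$,
$$\operatorname{rk}_\ell(f)=\max_i\operatorname{rank}\,[f_{uw_iv}]_{|u|,|v|\le\ell}.$$
The same description holds for matrices, with block entries. For a tuple we take the maximum over its components.

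**Lemma 4.1 (Rank growth of a formula).** *A formula of depth $h$ defined at $0$ satisfies $\operatorname{rk}_\ell\le c(\ell+1)^h$. The constant $c$ depends only on the number of steps and the block sizes.*

*Proof.* Constants have rank zero and letters have rank one. By the Leibniz rule, $\operatorname{rk}_\ell$ is subadditive under sums and products and does not increase under inversion.

Let $M$ be $\nu\times\nu$, and let $\chi$ be the characteristic polynomial of $M(0)$. The matrix $\chi(M)$ has no constant term. Modulo words of length greater than $2\ell+1$, we therefore have $\varphi(M)=p(M)$ for a polynomial $p$ of degree less than $\nu(2\ell+2)$. For suitable polynomials $p_k$,
$$\partial_ip(M)=\sum_{k<\deg p}M^k(\partial_iM)p_k(M).$$
Thus an evaluation multiplies $\operatorname{rk}_\ell$ by at most $\nu(2\ell+2)$. ∎

A formula for the solution need not be defined at the base point. The next proposition removes this difficulty.

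**Proposition 4.2 (Moving the expansion point).** *If a formula of depth $h$ solves a regular equation at some nonsingular point, then the solution series at the base point satisfies $\operatorname{rk}_\ell(X)=O(\ell^h)$.*

*Proof.* Let the given point have size $n$. The nonsingular points of that size form a Zariski open, hence connected, set $\mathcal D$. It contains $y=0$.

For $y^\circ\in\mathcal D$, substitute
$$w_i=F_i(y^\circ)+[w_i^{st}]_{s,t=1}^n,$$
where the $w_i^{st}$ are new letters. The formal implicit function theorem expands the solution as $n\times n$ matrices of series in these letters. Their coefficients are holomorphic in $y^\circ\in\mathcal D$. The coefficient of a word of length $k-1$ is a Taylor coefficient of the local solution at the $k$-fold sum of $y^\circ$, as one sees by evaluating on superdiagonal matrices.

Fix $\ell$. For $y^\circ$ near the given point, these series agree with the expansion of the formula through length $2\ell+1$. That expansion comes from a formula in the new letters, with block sizes multiplied by $n$. Lemma 4.1 bounds its rank by $c(\ell+1)^h$, with $c$ independent of $\ell$ and $y^\circ$.

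All larger minors vanish on an open subset of $\mathcal D$, and hence on $\mathcal D$. Take $y^\circ=0$ and set all new letters except the $w_i^{11}$ to zero. The $(1,1)$ entries are then the original solution series. ∎

**Lemma 4.3 (Rank controls growth).** *There is a constant $c$ such that*
$$\dim\mathcal A_\ell\le c\bigl(1+\operatorname{rk}_{c(\ell+1)}(X)\bigr).$$

*Proof.* Iterating (3.4) gives
$$\partial_i\theta=\sum_{k\ge0}\ \sum_{j_1,\dots,j_k}y_{j_1}\cdots y_{j_k}\,\square\,\beta_iT_{j_k}\cdots T_{j_1}.$$
The words in $y$ of length at most $\ell'$ form a basis of the series truncated at length $\ell'$. By Lemma A.2, truncation at $\ell'=c(\ell+1)$ is injective on $\beta_i\mathcal A_\ell$ for a suitable integer $c$. Therefore
$$\dim\beta_i\mathcal A_\ell\le\operatorname{rk}_{\ell'}(\theta).$$
Since $\theta$ is a rational formula in $A$ and $X$, the right side is $O(1+\operatorname{rk}_{\ell'}(X))$.

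Finally, $T_ja=M_ja-M_j\lambda\beta a$. By induction, every row of an element of $\mathcal A_\ell$ lies in $\mathbb C^{1\times d}+\sum_i\beta_i\mathcal A_\ell$. This proves the bound. ∎

## 5 A growth alternative for matrices of rational series

**Theorem 5.1 (Growth alternative).** *Let $\mathcal A$ be a unital algebra generated by finitely many $d\times d$ matrices of rational series. Suppose $\mathcal A$ does not have exponential growth. Then there are an ideal $\mathfrak n$ with $\mathfrak n^d=0$ and an element $Z$, central modulo $\mathfrak n$, such that $\mathcal A/\mathfrak n$ is a finite module over $\mathbb C[Z]$.*

### 5.1 Generic composition factors

We use three published facts. Write $\operatorname{GK}$ for Gelfand–Kirillov dimension, the exponent of polynomial growth.

**(F1)** Let $S$ be an irreducible finite-dimensional representation of a finitely generated complex algebra $\mathcal A$ over an algebraically closed extension of $\mathbb C$. Its kernel is prime, and $\operatorname{GK}(\mathcal A/\ker S)$ equals the transcendence degree $\delta(S)$ of the field generated by its traces. Every strictly larger prime has a quotient of strictly smaller dimension. If $\delta(S)=0$, then $\ker S$ is maximal. This is Posner's theorem together with the dimension theory of prime PI algebras [18, Chapters 3 and 10; 19].

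**(F2)** A finitely generated semiprime algebra with $\operatorname{GK}\le1$ is a finite module over its center [17]. By the Artin–Tate lemma and Noether normalization, it is then finite over $\mathbb C[Z]$ for a central element $Z$.

**(F3)** Let $\mathbf B$ be a $g$-tuple of $n\times n$ matrices with independent indeterminate entries, and let $K_n$ be the field these entries generate. The algebra generated by $\mathbf B$ lies in a division ring $U_n\subset M_n(K_n)$ (Amitsur; see [19]).

A matrix over $U_n$ that is invertible over $K_n$ is invertible over $U_n$. Evaluation at $\mathbf B$ therefore gives homomorphisms
$$\rho_n:\mathcal A\to M_d(U_n)\subset M_{dn}(K_n).$$
Their kernels decrease with $n$, by padding with zeros. Their intersection is zero, because nilpotent matrices detect every coefficient.

A *factor of level $n$* is a composition factor of $\rho_n$ over $\overline{K_n}$. Theorem 5.1 follows from Propositions 5.2 and 5.3.

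### 5.2 Factors with at most one parameter

**Proposition 5.2.** *If every factor of every level has $\delta\le1$, then the ideal and element in Theorem 5.1 exist.*

*Proof.* The $\mathcal A$–$U_n$ bimodule $U_n^d$ has a composition series of length at most $d$. The annihilators of its factors are primes containing $\ker\rho_n$, and their product, in a suitable order, lies in $\ker\rho_n$. Hence there are at most $d$ minimal primes over $\ker\rho_n$. The $d$th power of their intersection lies in $\ker\rho_n$.

The same argument over $\overline{K_n}$ shows that each minimal prime is the kernel of a factor of level $n$. Its quotient therefore has dimension zero or one. We show that only finitely many such primes occur as $n$ varies.

Let $\mathfrak p$ have dimension one and occur at level $n$. For $n'\ge n$, it contains a minimal prime of level $n'$, and equals that prime by (F1). Thus at most $d$ primes of dimension one occur in total.

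Let $\mathfrak p$ have dimension zero, and let $\mathfrak i$ be the kernel of evaluation at $0$. If $\mathfrak i\not\subset\mathfrak p$, maximality gives $a\in\mathfrak i$ with $1-a\in\mathfrak p$. But $1-a(\mathbf B)$ is invertible, since its value at $0$ is the identity. It cannot annihilate a composition factor. Hence $\mathfrak p$ comes from one of the finitely many primes of the finite-dimensional algebra $\mathcal A/\mathfrak i$.

Let $\mathfrak n$ be the intersection of all these primes. Then $\mathfrak n^d\subset\bigcap_n\ker\rho_n=0$. The quotient $\mathcal A/\mathfrak n$ is semiprime with $\operatorname{GK}\le1$, so (F2) applies. ∎

### 5.3 Factors with two parameters

**Proposition 5.3.** *If some factor has $\delta\ge2$, then $\mathcal A$ has exponential growth.*

*Proof.* A composition series of level $n$ is defined over a finite extension of $K_n$. Outside a proper algebraic subset, it therefore specializes locally to holomorphic families of irreducible complex representations, with inequivalent factors remaining inequivalent. We call such points generic. All points below lie in a ball on which the generators converge.

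Among all factors with $\delta\ge2$, at all levels, choose one of *least multiplicity*. Call it $S$, its level $n$, and its multiplicity $m$.

Let $\mathfrak j$ be the product of the kernels of the factors of level $2n$ having $\delta\le1$, with $\mathfrak j=\mathcal A$ if there are none. By (F1), none of those kernels lies in the prime $\ker S$. Hence $\mathfrak j\not\subset\ker S$.

Choose a generic $B_0$ of size $n$ at which $S(B_0)$ does not annihilate $\mathfrak j$ and the differentials of the traces of $S(B)$ span a space of dimension at least two.

*Step 1: compression to scalars.* The image of $\mathfrak j$ in the semisimplified representation at $B_0$ is an ideal containing $\operatorname{End}S(B_0)$. Choose $b\in\mathfrak j$ that acts as a rank-one idempotent on $S(B_0)$ and as zero on the other factors.

For $Y$ near the $k$-fold sum of $B_0$, let $e(Y)$ be the spectral projector of $b(Y)$ for the eigenvalues near $1$. It has rank $km$. At each point it is a polynomial in $b(Y)$ without constant term.

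For $B$ near $B_0$, the projector has rank one on $S(B)$ and vanishes on the other factors. Thus
$$\phi_B(a)=m^{-1}\operatorname{tr}\bigl(e(B)a(B)\bigr)$$
is a nonzero matrix coefficient of $S(B)$. By irreducibility, there are $u_i,v_j\in\mathcal A$, for $i,j\le\dim S$, such that $[\phi_{B_0}(u_iv_j)]$ is invertible. Then
$$\operatorname{tr}S(B)(a)=\operatorname{tr}\Bigl([\phi_B(u_iav_j)]\,[\phi_B(u_iv_j)]^{-1}\Bigr).$$
It follows that two functions $p(B)=\phi_B(a)$ and $q(B)=\phi_B(a')$ have independent differentials at $B_0$. Adding a constant to $a$, we may assume $p(B_0)\ne0$.

Put $P=eae$ and $Q=ea'e$. For $U,V\in\{P,Q\}$, define holomorphic functions near $B_0\oplus B_0$ by
$$\langle U,V\rangle=\frac2m\operatorname{tr}(UV)-\frac1{m^2}\operatorname{tr}U\operatorname{tr}V .$$
At a direct sum $B\oplus B'$, with $\delta p=p(B)-p(B')$ and $\delta q=q(B)-q(B')$, we have
$$\langle P,P\rangle=(\delta p)^2,\qquad\langle P,Q\rangle=\delta p\,\delta q,\qquad\langle Q,Q\rangle=(\delta q)^2.\tag{5.1}$$

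*Step 2: compression to two dimensions.* Let $Y$ be generic of size $2n$ and near $B_0\oplus B_0$. Since $b\in\mathfrak j$, the projector $e(Y)$ vanishes on all factors with $\delta\le1$. Every other factor has multiplicity at least $m$.

The total rank of $e(Y)$ is $2m$. So every factor on which it is nonzero has multiplicity $m$ or $2m$. Take the range of $e$ in each such factor, once or twice respectively. Their direct sum has dimension two. On it, $P$ and $Q$ act by $2\times2$ matrices $\hat P,\hat Q$ with
$$\operatorname{tr}\omega(P,Q)=m\operatorname{tr}\omega(\hat P,\hat Q)\tag{5.2}$$
for every polynomial $\omega$ without constant term.

Suppose further that $Y$ is near $B_0\oplus B'$, where $B'$ is near $B_0$ and $p(B')\ne p(B_0)$. Let $e_0,e_1$ be the spectral projectors of $P$ near $p(B_0)$ and $p(B')$. Diagonalizing $\hat P$ gives
$$\begin{aligned}\langle P,P\rangle&=(\hat P_{00}-\hat P_{11})^2,\\ \langle P,Q\rangle&=(\hat P_{00}-\hat P_{11})(\hat Q_{00}-\hat Q_{11}),\\ \langle Q,Q\rangle&=(\hat Q_{00}-\hat Q_{11})^2+4\hat Q_{01}\hat Q_{10}.\end{aligned}$$
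Both projectors are polynomials in $P$ without constant term. Hence (5.2) yields
$$\frac4m\operatorname{tr}(e_0Qe_1Q)=\langle Q,Q\rangle-\frac{\langle P,Q\rangle^2}{\langle P,P\rangle}.\tag{5.3}$$
By continuity, (5.3) also holds at nongeneric $Y$ near $B_0\oplus B'$.

*Step 3: a loop with nonzero trace.* Choose a direction $E$ with $dq_{B_0}(E)=1$, and set
$$Y(B',s)=\begin{bmatrix}B_0&sE\\sE&B'\end{bmatrix}.$$
All traces are even in $s$. The tuple $Y(B_0,s)$ is similar to $(B_0+sE)\oplus(B_0-sE)$, so (5.1) gives $\langle Q,Q\rangle=4s^2+O(s^4)$ there. The coefficient of $s^2$ remains nonzero for $B'$ near $B_0$.

Since $dp$ and $dq$ are independent, we can choose such a point $B_1$ with $q(B_1)=q(B_0)$ and $p(B_1)\ne p(B_0)$. Along $Y(B_1,s)$, the function $\langle P,P\rangle$ is nonzero at $s=0$, and
$$\langle P,Q\rangle=O(s^2),\qquad\langle Q,Q\rangle=\kappa s^2+O(s^4),\qquad\kappa\ne0.$$

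At $s=0$, the projectors $e_0,e_1$ lie in different diagonal blocks and $Q$ is block diagonal. For $B'$ near $B_1$, we therefore have
$$e_0Qe_1Qe_0=s^2G(B')+O(s^3),$$
with $G$ continuous. Equation (5.3) gives $\operatorname{tr}G(B_1)=m\kappa/4\ne0$.

Thus $G(B_1)$ is not nilpotent. Split the space as $V_1\oplus V_0$, with $G(B_1)$ invertible on $V_1\ne0$ and nilpotent on $V_0$. Choose norms and $\eta>0$ so that $\|G(B_1)v\|\ge3\eta\|v\|$ on $V_1$ and $\|G(B_1)v\|\le\eta\|v\|$ on $V_0$. Every sufficiently close matrix preserves the cone $\{\|v_0\|<\|v_1\|\}$, which does not contain zero.

We can therefore choose $B_2$ near $B_1$ so that $p(B_0),p(B_1),p(B_2)$ are distinct and nonzero, and *every product* of $G_1=G(B_1)$ and $G_2=G(B_2)$ is nonzero.

*Step 4: independent products of loops.* Let $z_1,z_2$ be noncommuting letters. Evaluate $\mathcal A$ at
$$Y=\begin{bmatrix}B_0&z_1E&z_2E\\z_1E&B_1&0\\z_2E&0&B_2\end{bmatrix}$$
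modulo words of length greater than $2\ell$. Call this homomorphism $\pi$. Its image is a finite-dimensional algebra, so it is closed under holomorphic functional calculus. It contains $e,P,Q$ and the spectral projectors $e_j$ of $P$ at $p(B_j)$, for $j=0,1,2$.

For $j=1,2$, the element $e_0Qe_j$ has zero constant term, and its linear part lies in block $(0,j)$. In any element of the image, the coefficient of $z_i$ lies in blocks $(0,i)$ and $(i,0)$. So this linear part involves only $z_j$. The same holds for $e_jQe_0$. Setting the other letter to zero identifies the leading coefficient of their product:
$$x_j:=e_0Qe_jQe_0=G_jz_j^2+\text{terms of degree at least three}.$$
Here $G_j$ is supported in block $(0,0)$. The $2^\ell$ products
$$x_{j_1}\cdots x_{j_\ell}=G_{j_1}\cdots G_{j_\ell}\,z_{j_1}^2\cdots z_{j_\ell}^2$$
are nonzero and involve distinct words. Hence $\dim\pi(\mathcal A)\ge2^\ell$.

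Let $\mathfrak i$ be the kernel of evaluation at $B_0\oplus B_1\oplus B_2$. It has finite codimension $c$, and $\pi(\mathfrak i^{2\ell+1})=0$. Lemma A.1 now gives $\dim\mathcal A_{c(2\ell+1)}\ge2^\ell$. ∎

## 6 Sign embeddings for tame equations

### 6.1 One sign stage

**Lemma 6.1.** *Let $K_j,L_j$, for $0\le j\le k$, be matrices of series without constant terms. Let $Z_0$ and $\zeta$ be constant matrices, with $Z_0$ of spectral radius less than one. Then*
$$H=\sum_{j=0}^k(K_j+L_jH)(Z_0+\zeta H)^j\tag{6.1}$$
*has a solution without constant term. It is obtained from the $K_j,L_j$ by block arithmetic and one sign evaluation.*

*Proof.* Fixed-point iteration from zero gains one order at each step, so a series solution exists. Put $Z=Z_0+\zeta H$, and let $Y$ be the block column with entries
$$Y_i=\sum_{j\ge i}(K_j+L_jH)Z^{j-i}.$$
Then $Y_0=H$ and $Y_i=K_i+L_iY_0+Y_{i+1}Z$. In block form,
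$$Y=\mathsf K+\mathsf LY+\mathsf SYZ,\qquad Z=Z_0+\zeta'Y,$$
where $\mathsf S$ is a constant nilpotent shift and $\mathsf K(0),\mathsf L(0)$ vanish. Set
$$\mathsf P=\begin{bmatrix}Z_0&\zeta'\\-\mathsf K&I-\mathsf L\end{bmatrix},\qquad\mathsf Q=\begin{bmatrix}I&0\\0&\mathsf S\end{bmatrix},\qquad\mathsf M=(\mathsf P+\mathsf Q)^{-1}(\mathsf P-\mathsf Q).$$
For $V=\left[\begin{smallmatrix}I\\Y\end{smallmatrix}\right]$ we have $\mathsf PV=\mathsf QVZ$, and hence $\mathsf MV=V(Z+I)^{-1}(Z-I)$.

Conjugation by $\left[\begin{smallmatrix}I&0\\Y&I\end{smallmatrix}\right]$ therefore makes $\mathsf M$ block upper triangular. The constant terms of its diagonal blocks are
$$(Z_0+I)^{-1}(Z_0-I)\quad\text{and}\quad(I+\mathsf S)^{-1}(I-\mathsf S).$$
The first has spectrum in the open left half-plane, and the second has spectrum $\{1\}$. So $\Pi=(I-\operatorname{sign}\mathsf M)/2$ projects onto the range of $V$, and $\Pi_{11}(0)=I$. It follows that $Y=\Pi_{21}\Pi_{11}^{-1}$. ∎

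This is the projector quotient used for Riccati equations in [1, 2].

### 6.2 Removing the nilpotent ideal

**Proposition 6.2.** *If the transfer algebra satisfies the conclusion of Theorem 5.1, then a formula with at most $d$ sign evaluations, and otherwise only block arithmetic, solves the equation at the base point.*

*Proof.* Scale $Z$ so that $Z_0=Z(0)$ has spectral radius less than one. Choose $\ell_0$ with
$$Z\in\mathcal A_{\ell_0},\qquad\mathcal A=\sum_{j\ge0}\mathcal A_{\ell_0}Z^j+\mathfrak n.$$
List the products of at most $\ell_0$ generators as $b_1=I,b_2,\dots,b_s$. Fix finite expansions
$$T_kb_l=\sum_jc_{klj}Z^j+\nu_{kl},\qquad c_{klj}\in\mathcal A_{\ell_0},\quad\nu_{kl}\in\mathfrak n.\tag{6.2}$$

Put $\beta^+=\beta-\beta(0)$, and let $H$ be the block column with entries $\beta^+b_l$. Since $T_j-T_j(0)=-M_j\lambda\beta^+$, telescoping gives
$$T_{j_1}\cdots T_{j_r}=T_{j_1}(0)\cdots T_{j_r}(0)-\sum_tT_{j_1}(0)\cdots T_{j_{t-1}}(0)\,M_{j_t}\lambda\,\beta^+T_{j_{t+1}}\cdots T_{j_r}.$$
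Thus every $c\in\mathcal A_{\ell_0+1}$ has the form $c(0)+\zeta_cH$ with $\zeta_c$ constant. The same form holds for $\beta c=\beta(0)c+\beta^+c$ when $c\in\mathcal A_{\ell_0}$. In particular, $Z=Z_0+\zeta H$.

We construct sign formulas $\beta^{(h)}$ in $w$, using $h$ evaluations, such that
$$(\beta-\beta^{(h)})\,\mathfrak n^{d-h}=0.\tag{6.3}$$
Here $\mathfrak n^0=\mathcal A$. We may take $\beta^{(0)}=\beta(0)$, since $\mathfrak n^d=0$.

Suppose (6.3) holds for some $h<d$. Let $\mathfrak a=\mathfrak n^{d-h-1}$ and $a\in\mathfrak a$. Then $(\beta-\beta^{(h)})\nu_{kl}a=0$. Equations (3.5) and (6.2) give
$$\beta_k^+b_la=w\beta T_kb_la=w\Bigl[\beta^{(h)}T_kb_l+\sum_j(\beta-\beta^{(h)})c_{klj}Z^j\Bigr]a.$$
Substitute the expressions for $T_kb_l$, $c_{klj}$ and $\beta c_{klj}$ in terms of $H$, and stack the rows. The result is
$$Ha=\sum_j(K_j+L_jH)Z^ja\qquad(a\in\mathfrak a).\tag{6.4}$$
The entries of $K_j,L_j$ are polynomials in $w$ and the entries of $\beta^{(h)}$. They do not depend on $a$, and the leading factor $w$ makes their constant terms zero.

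Let $H'$ solve (6.1) with these coefficients. By Lemma 6.1, it costs one more sign evaluation. Put $Z'=Z_0+\zeta H'$ and $\Delta=H-H'$. Subtracting the two equations gives
$$\Delta a=\sum_jL_j\,\Delta Z^ja+\sum_j\sum_{i<j}(K_j+L_jH')Z'^{\,j-1-i}\zeta\,\Delta Z^ia.$$
Every $Z^ia$ belongs to $\mathfrak a$, and every coefficient to the left of $\Delta$ has zero constant term. If some $\Delta a$ were nonzero, one of least order would equal a sum of terms of greater order. Hence $\Delta\mathfrak a=0$.

Define $\beta^{(h+1)}$ as $\beta(0)$ plus the first block of $H'$. It satisfies (6.3). At $h=d$ we obtain $\beta^{(d)}=\beta$.

Finally, (3.3) recovers $\theta$, then $J$, and then $y$ by block arithmetic. These identities of series hold on a ball in every dimension. ∎

*Proof of Theorem 3.2.* Statement 2 implies statement 1. Proposition 4.2 and Lemma 4.3 show that statement 1 implies polynomial growth, and hence statement 4. Theorem 5.1 and Proposition 6.2 show that statement 4 implies statement 2.

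Under statement 4, the algebra $\mathcal A/\mathfrak n$ is finite over its center and so satisfies a polynomial identity. The $d$th power of that identity holds in $\mathcal A$. Conversely, a finitely generated algebra with a polynomial identity has polynomial growth [18, Chapter 10]. ∎

### 6.3 Other branches

**Corollary 6.3.** *Let the equation be regular and tame. For each $n$, every point $(A,X)$ of size $n$ outside a proper algebraic subset has a sign formula solving the equation there. The formula may depend on the point and uses at most $d$ sign evaluations.*

*Proof.* Substitute $w=F(y)$ into the formula of Proposition 6.2. In size $n$, all intermediate matrices are algebraic functions of the entries of $y$. So are the determinants of the inverted matrices and, at each stage, the resultant of the characteristic polynomials of $\mathsf M$ on the range and kernel of $\Pi$. These determinants and resultants are nonzero near $0$.

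Remove a proper algebraic subset so that, on the complement, the equation is nonsingular, all branches of these functions are holomorphic, and all branches of the determinants and resultants are nonzero. The complement is connected.

Continue the intermediate matrices along a path from near $0$ to the chosen point. Each $\Pi$ remains an idempotent commuting with $\mathsf M$, with disjoint spectra on its range and kernel. Locally on the path it therefore equals $(I-\operatorname{sign}p(\mathsf M))/2$ for an interpolating polynomial $p$.

Finitely many such formulas cover the path. Consecutive ones agree near the $k$-fold sum of a common point, because they select the same eigenvalues. For every $k$, the identity theorem carries the solution identity along the path of $k$-fold sums. ∎

## 7 Low-rank approximation and ancilla complexity

**Theorem 7.1 (Cost dichotomy).** *Fix a regular equation and a sufficiently small $\varrho>0$. Let the inputs satisfy $\|w_i\|\le\varrho$, with oracles for $w_i/\varrho$. The following hold for small $\varepsilon$, with constants independent of the dimension $n$.*

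1. *If the equation is tame, a rank-one change in one input changes each $X_j$ by a matrix of $\varepsilon$-rank $O(\log^d(1/\varepsilon))$. Each $X_j$ has an $\varepsilon$-accurate block-encoding with normalization $O(1)$, $\operatorname{polylog}(1/\varepsilon)$ queries and $O(\log\log(1/\varepsilon))$ ancillas.*

2. *Suppose the equation is wild, and its constants and base point lie in $\mathbb Q(\mathrm i)$. There are $c,c'>0$ such that, for $n\ge\varepsilon^{-c'}$, some component $X_j$ has both of the following properties. Its response to some rank-one input change has $\varepsilon$-rank at least $\varepsilon^{-c}$. Every $\varepsilon$-accurate block-encoding circuit for it with $q$ queries and $a$ ancillas satisfies*
$$q\,2^a\ge\varepsilon^{-c}.$$

3. *In either class, normalization $O(1)$ is attainable with $O(\log(1/\varepsilon))$ queries and $O(\log(1/\varepsilon))$ ancillas.*

**Theorem 7.2 (Dependence on conditioning).** *Let $0<\mu,\varepsilon\le1/2$ and $\Lambda=\lceil\mu^{-1}\ln(1/(\mu\varepsilon))\rceil$. Consider*
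$$X-\tfrac{1-\mu}2\,(A_1XB_1+A_2XB_2)=C,$$
*where all five inputs are contractions given by oracles and $n\ge2^\Lambda$. Every $\varepsilon$-accurate block-encoding circuit with $a$ ancillas and $q\ge1$ queries to $C$ satisfies*
$$a+\log_2q\ge\frac1{2\mu}\ln\frac1{3\mu\varepsilon}-2,$$
*regardless of its other queries. One query to $C$, together with $O(\Lambda)$ other queries and ancillas, suffices. For $X-(1-\mu)AXB=C$, the same query bounds hold with $O(\log\Lambda)$ ancillas.*

Both lower bounds use the fact that a circuit with few ancillas reads only a small part of an input matrix.

### 7.1 Inputs that a circuit cannot see

For a contraction $E$, let
$$U_E=\begin{bmatrix}E&(I-EE^*)^{1/2}\\(I-E^*E)^{1/2}&-E^*\end{bmatrix}.$$

**Lemma 7.3.** *Let $E$ range over contractions from a subspace $V_2\subset\mathbb C^n$ to a subspace $V_1\subset\mathbb C^n$, extended by zero. Suppose a circuit depends on $E$ only through $q$ calls to $U_E$, and gives an $(\alpha,a,\varepsilon)$-block-encoding of $Y(E)$. If*
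$$\langle\phi|Y(E)-Y(0)|\psi\rangle=\operatorname{tr}(\Gamma^{\mathsf T}E)$$
*for fixed unit vectors $\phi,\psi$, then $\sum_{j>2q2^a}\sigma_j(\Gamma)\le2\varepsilon$.*

*Proof.* Run the circuit with $E=0$ on $|0\rangle|\psi\rangle$. Expand the state before each query in the ancilla basis. The resulting system vectors span a space $W$ of dimension at most $q2^a$.

If $EW=E^*W=0$, then $U_E$ and $U_E^*$ agree with $U_0$ on $\mathbb C^2\otimes W$. By induction over the queries, the circuit produces the same final state for $E$ as for $0$. Hence $|\operatorname{tr}(\Gamma^{\mathsf T}E)|\le2\varepsilon$.

These constraints read $E=P_1EP_2$, where $P_i$ is an orthogonal projector of codimension at most $q2^a$ in $V_i$. Maximizing over such $E$ bounds the trace norm of $P_2\Gamma^{\mathsf T}P_1$ by $2\varepsilon$. This matrix differs from $\Gamma^{\mathsf T}$ by rank at most $2q2^a$, which gives the claim. ∎

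### 7.2 Proofs of the cost bounds

*Proof of Theorem 7.1.*

*Part 1.* Use the sign formula of Theorem 3.2. For small $\varrho$, every intermediate matrix is close to its constant term, uniformly in $n$. All inverses are bounded and all steps are Lipschitz.

Write each sign as a Cauchy integral over small fixed circles about the eigenvalues of its argument's constant term. The trapezoidal rule converges geometrically and uniformly. It gives error $O(\varepsilon)$ with $O(\log(1/\varepsilon))$ bounded resolvents and bounded total weight.

The identity
$$(z-M)^{-1}-(z-M')^{-1}=(z-M)^{-1}(M-M')(z-M')^{-1}$$
shows that each discretized sign multiplies the rank of a change by $O(\log(1/\varepsilon))$. The arithmetic steps contribute a constant factor. This proves the rank bound.

Implement each resolvent sum by multiplexed QSVT inversion, as in [1, Section 5; 25]. The node register has $O(\log\log(1/\varepsilon))$ qubits. Each inversion uses $O(\log(1/\varepsilon))$ calls to its argument and $O(1)$ additional ancillas, and has bounded normalization. The number of steps is fixed, so the block-encoding bounds follow.

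*Part 2.* By Lemma 4.3, for every large $\ell$ there are a component $f=X_j$ and a letter $w_i$ such that
$$\Gamma=\bigl[(\varrho/2)^{|u|+|v|+1}f_{uw_iv}\bigr]_{|u|,|v|\le\ell}$$
has rank $k\ge2^{c_0\ell}$, where $c_0>0$. For small $\varrho$, we have $\|\Gamma\|\le1$ for all $\ell$.

The series $F$ has a representation (3.1) over $\mathbb Q(\mathrm i)$. So $F(my)/m$ has Gaussian integer coefficients for some positive integer $m$. Its linear part is the identity, so its inverse also has Gaussian integer coefficients. After replacing $m$ by a multiple, $m^{|u|}f_u\in\mathbb Z[\mathrm i]$ for all nonempty $u$.

A nonzero $k\times k$ minor of $\Gamma$ therefore has modulus at least $\eta^k$, where $\eta=(\varrho/2m)^{2\ell+1}$. Hence
$$\eta^k\le\sigma_1\cdots\sigma_k\le\sigma_{\lceil k/2\rceil}^{\,k/2},\qquad\text{so}\qquad\sigma_{\lceil k/2\rceil}(\Gamma)\ge\eta^2 .$$
Take the largest $\ell$ with $\eta^2>2\varepsilon$. Then $\ell=\Theta(\log(1/\varepsilon))$.

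On the space with orthonormal basis the words of length at most $\ell$, define the truncated shifts $S_j|u\rangle=|ju\rangle$ and $R_j|u\rangle=|uj\rangle$. Consider inputs
$$w_j=\frac\varrho2\begin{bmatrix}L_j&\delta_{ij}E\\0&L_j'\end{bmatrix},\qquad\|E\|\le1,$$
with $(L,L')$ equal to $(S,R^*)$ or $(R^*,S)$. Their dimension is $\varepsilon^{-O(1)}$, and we pad them with zeros to dimension $n$. Only the upper-right block of $f(w)$ depends on $E$. It equals
$$\sum_{u,v}\Gamma_{uv}\,u(L)\,E\,v(L').$$

For $(L,L')=(S,R^*)$ and $E=|\varnothing\rangle\langle\varnothing|$, this block is $\Gamma$. Its $\varepsilon$-rank is at least $k/2$.

For $(L,L')=(R^*,S)$, its $(\varnothing,\varnothing)$ entry is $\operatorname{tr}(\Gamma^{\mathsf T}E)$. Supply the oracle for $w_i/\varrho$ as the equal-weight linear combination of the dilations of $L_i\oplus L_i'$ and of the off-diagonal part. This uses two ancillas and one controlled call to $U_E$. Lemma 7.3 forces $2q2^a\ge k/2$.

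*Part 3.* Truncate the solution series at length $O(\log(1/\varepsilon))$. For small $\varrho$, the sum $\sum_u|f_u|\varrho^{|u|}$ is bounded. Implement the linear combination of words, giving each position its own letter register and oracle ancillas. ∎

*Proof of Theorem 7.2.* Put $\vartheta=1-\mu$. Take $B_j=S_j$ and $A_j=S_j^*$ on binary words of length less than $\Lambda$. The Neumann series gives
$$\langle\varnothing|X|\varnothing\rangle=\sum_{|u|<\Lambda}(\vartheta/2)^{|u|}\,C_{uu}.$$
Let $t=\lfloor\log_2(2q2^a)\rfloor+1$. There are $2^t-1\ge2q2^a$ binary words of length less than $t$. Lemma 7.3 therefore yields
$$\frac{\vartheta^t-\vartheta^\Lambda}{\mu}\le\sum_{t\le k<\Lambda}\vartheta^k\le2\varepsilon.$$
Since $\vartheta^\Lambda\le\mu\varepsilon$, we obtain $\vartheta^t\le3\mu\varepsilon$. The lower bound follows from $\ln(1/\vartheta)\le2\mu$ and $t\le a+\log_2q+2$.

For the upper bounds, implement the first $\Lambda$ levels of the Neumann series as a linear combination. The error is at most $\varepsilon$, the normalization is at most $1/\mu$, and all terms share one call to $C$. The three-term equation stores a binary word, using $O(\Lambda)$ ancillas. The two-term equation stores only an exponent. The compression gadget of [26] then implements its products with $O(\log\Lambda)$ ancillas. ∎

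## 8 Equations with no closed form

### 8.1 A test on scalar points

For scalar tuples $s,t$, let $\Delta(s,t)$ be the determinant of the linear map
$$e\longmapsto\left[F\begin{pmatrix}s&e\\0&t\end{pmatrix}\right]_{12}.$$
It is a rational function. Up to a nonzero constant, it is the determinant of the divided difference of $\mathcal E$ in $X$. We allow $s$ and $t$ to be restricted to linear subspaces, for example by freezing variables at their base values.

**Proposition 8.1 (Scalar test).** *Regard the reduced numerator of $\Delta$ as a polynomial in $s$ over $\overline{\mathbb C(t)}$. Suppose it has an irreducible factor whose coefficient ratios generate a field of transcendence degree at least two over $\mathbb C$. Then the equation is wild.*

*Proof.* Use a dot for the upper-right entry on the displayed triangular input. Equation (3.4) and $w=yJ$ give
$$\dot\theta=\dot w\,\beta(t)\Bigl(I-\sum_js_jT_j(t)\Bigr)^{-1},\qquad e=(\dot w-s\dot J)J(t)^{-1}.$$
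The matrix $\dot J$ is linear in $\dot\theta$. Thus, as a function of $s$, the denominator of $1/\Delta$ divides a power of $\det(I-\sum_js_jT_j(t))$. The given irreducible factor therefore divides $\det(I-\sum_js_jS(T_j))$ for some composition factor $S$ of evaluation at $t$, taken over $\overline{\mathbb C(t)}$.

The coefficients of this determinant lie in the trace field of $S$, so the coefficient ratios of its factors are algebraic over that field. If the equation is tame, then $S$ annihilates the nilpotent ideal $\mathfrak n$. Fact (F1) then gives $\delta(S)\le1$, a contradiction. ∎

### 8.2 Applications

**Theorem 8.2.** *The following equations are regular and wild. No formula solves any of them at any nonsingular point.*

1. *$\sum_{j=1}^mA_jXB_j=C$, for $m\ge3$.*
2. *$AX+XB+NXN'=C$ and $AX+XB+NXN'-XGX=C$. The impossibility also holds, with adjoints allowed, for $B=A^*$, $N'=N^*$ and Hermitian $G,C$.*
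3. *$X^2AX=C$.*
4. *$R_jXR_j=C_j$ for $j=1,2,3$, with unknowns $X,R_1,R_2$ and with $R_3$ defined by $\sum_j\omega_jR_j=I$. The weights $\omega_j$ are fixed, positive and sum to one.*

*In particular, no formula gives the weighted Bures–Wasserstein barycenter of three positive definite matrices, even near the direct sums of one fixed triple.*

*Proof.* In parts 1–3, unprimed scalars are values at $s$ and primed scalars are values at $t$.

*Part 1.* Take the base point $A_m=B_m=1$, with all other variables zero, and freeze $A_m,B_m$. Then $\Delta$ is proportional to $1+\sum_{j<m}a_jb_j'$. This is linear in $s$, and its coefficients $b_1',b_2'$ are algebraically independent.

*Part 2.* Take $A=B=1$, with all other variables zero, and freeze $G$. Then $\Delta$ is proportional to $a+b'+\nu\nu'$, where $\nu$ is the value of $N$ at $s$ and $\nu'$ that of $N'$ at $t$. This is linear in $s$, and its coefficient ratios determine $b'$ and $\nu'$. Remark 2.4 gives the structured version.

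*Part 3.* Take $A=X=1$. Then $\Delta$ is proportional to $ax^2+(a'x')x+a'x'^2$. It is irreducible, being linear in $a$ with coprime coefficients. The elements $a'x'$ and $a'x'^2$ are algebraically independent.

*Part 4.* We first check that every positive definite point is nonsingular. A vector in the kernel of the derivative satisfies
$$\mathcal L_j(\dot R_j):=R_j^{-1}\dot R_jX+X\dot R_jR_j^{-1}=-\dot X .$$
Each $\mathcal L_j$ is positive definite for the Frobenius inner product. The constraint gives $\sum_j\omega_j\mathcal L_j^{-1}\dot X=0$, so $\dot X=0$ and all $\dot R_j=0$.

Take $X=R_j=1$ as the base point and freeze $X$. Write $s_j,t_j$ for the two values of $R_j$. The divided difference is $(s_j+t_j)\dot R_j+s_jt_j\dot X$. Put $z_j=\omega_j(s_j+t_j)$ and $\tau_j=\omega_jt_j$, so that $\sum z_j=2$ and $\sum\tau_j=1$. Up to a nonzero constant,
$$\Delta=z_1z_2z_3\sum_j\frac{\omega_js_jt_j}{s_j+t_j}=z_1z_2z_3\Bigl(1-\sum_j\frac{\tau_j^2}{z_j}\Bigr).$$
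The projective closure of this plane cubic is
$$2z_1z_2z_3=(z_1+z_2+z_3)(\tau_1^2z_2z_3+\tau_2^2z_1z_3+\tau_3^2z_1z_2).$$
Each coordinate line meets it in three distinct points, so it is smooth along those lines. A singular point elsewhere is a critical point of $(\sum z_j)(\sum\tau_j^2/z_j)$ with value $2$. Such a point is proportional to $(\pm\tau_1,\pm\tau_2,\pm\tau_3)$, which forces $(\pm\tau_1\pm\tau_2\pm\tau_3)^2=2$. This fails for generic $\tau$. The cubic is therefore smooth and irreducible.

The polynomial $\Delta$ differs from $\prod_j(z_j-\tau_j^2)$ by terms of degree at most one. Its asymptotes in the $s$-plane are thus $\omega_js_j=\tau_j^2-\tau_j$. So the curve determines the two free parameters $\tau_1,\tau_2$ up to finitely many choices, and Proposition 8.1 applies.

Finally, the barycenter is the unique positive definite $X$ with $\sum_j\omega_j(X^{-1}\#C_j)=I$, where $\#$ is the geometric mean [10]. A formula for $X$ would give formulas for $R_j=X^{-1}\#C_j$. By Remark 2.4, these would solve the system in part 4. ∎

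*Remark 8.3 (Nesting is necessary).* Consider
$$X_1-A_1X_1B_1=C_1,\qquad X_j-A_jX_jB_j-X_{j-1}=C_j\quad(2\le j\le h).$$
Near zero, successive two-term solves give a formula of depth $h$. The part of $X_h$ containing $C_1$ is
$$\sum_{k_1,\dots,k_h\ge0}A_h^{k_h}\cdots A_1^{k_1}C_1B_1^{k_1}\cdots B_h^{k_h},$$
so $\operatorname{rk}_\ell(X_h)\ge\binom{\ell+h}h$. By Proposition 4.2, no formula of smaller depth exists. Thus no fixed depth covers all tame equations.

## 9 Discussion

For regular rational equations with free right-hand sides, nested sign embeddings are as expressive as all holomorphic matrix functions together. When they fail, the obstruction also appears in approximate computation, as slow singular-value decay and a larger quantum workspace.

The model has definite limits. Formulas are independent of dimension, so Theorem 8.2 does not exclude Kronecker vectorization, iteration, or algorithms that act on individual entries. Commutativity or low rank of the coefficients can also change the answer. Theorem 7.1 concerns a fixed ball about the base point, and its lower bounds require large dimension. The construction in Section 6 bounds the number of sign evaluations, but gives no explicit bound on their block sizes.

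Two questions remain. The first is whether the criterion extends to systems whose right-hand sides are not free, or to a single output of a wild system. The second is how small and how well conditioned the embeddings of a tame equation can be made far from the base point.

## Appendix A. Word length and order of vanishing

**Lemma A.1 (Short words span modulo powers of an ideal).** *Let $\mathfrak i$ be an ideal of finite codimension $c\ge1$ in a finitely generated unital algebra $\mathcal A$. Then $\mathcal A=\mathcal A_{ck-1}+\mathfrak i^k$ for every $k\ge1$.*

*Proof.* The images of $\mathcal A_0\subset\mathcal A_1\subset\cdots$ increase strictly until they fill $\mathcal A/\mathfrak i$. Hence every word of length $c$ lies in $\mathfrak i+\mathcal A_{c-1}$. Cut a word of length $ck$ into $k$ such pieces and expand. It lies in $\mathfrak i^k+\mathcal A_{ck-1}$. Longer words reduce by induction on length. ∎

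**Lemma A.2 (Linear bound on the order).** *Fix finitely many rational series. There is a constant $c$ such that every nonzero series obtained from them by a polynomial of degree at most $\ell$, with $\ell\ge1$, has order less than $c\ell$.*

*Proof.* Choose a finite-dimensional space $V$ that contains $1$ and the given series and is stable under the $D_j$. Let $V^\ell$ be the span of products of $\ell$ elements of $V$. The rule
$$D_j(fh)=(D_jf)h+f(0)D_jh$$
shows that $V^\ell$ is stable. It also shows that, for $f\in V$, $h\in V^{\ell-1}$ and any noncommutative polynomial $p$,
$$p(D)(fh)\equiv(p(D)f)h\pmod{V^{\ell-1}}.$$

Let $\mathfrak i$ be the ideal of polynomials with $p(D)V=0$. It has finite codimension $c$. It maps $V^\ell$ into $V^{\ell-1}$ and annihilates $V$, so $\mathfrak i^\ell$ annihilates $V^\ell$.

By Lemma A.1, every word in the $D_j$ acts on $V^\ell$ as a combination of words of length less than $c\ell$. Taking constant terms shows that the coefficients of length less than $c\ell$ determine an element of $V^\ell$. ∎
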